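# State Transfer Times Determine Gate Synthesis Times up to a Polynomial in the Dimension, Except Near Symplectic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two worst-case times of a closed $d$-level quantum control system, $d\ge3$: the time $\tau_{\rm SS}$ needed to steer any pure state to any other, and the time $\tau_{\rm US}$ needed to synthesize any element of $SU(d)$. The set of admissible traceless Hamiltonians is arbitrary. We prove that $\tau_{\rm US}$ equals $\max(\tau_{\rm SS},1/\delta)$ up to a factor $Cd^{12}$, where $\delta$ is the distance from the system to the symplectic ones. The term $1/\delta$ vanishes when $d$ is odd.

Imperfect transfers are already enough. The time $\tau_{\rm SS}$ is at most $\mathrm{poly}(d)/(F-\frac12)$ times the time needed to connect all pairs of states with fidelity $F>\frac12$. For preparation from a single initial state, the threshold is $\cos^2(\pi/8)$. Both thresholds are optimal. As an application, the best constant in Agrachev's universal time gap for quantum systems with unbounded controls is $\pi/4$.

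## 1. Introduction

### 1.1 Time diameters of bilinear quantum control systems

Throughout, $d\ge3$, $G=SU(d)$, $\mathfrak g=\mathfrak{su}(d)$, and $\mathbb S$ is the unit sphere of $\mathbb C^d$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants. We set $1/0=\infty$ and $1/\infty=0$.

Fix any nonempty set $\mathcal U\subset\mathfrak g$ and consider, on $G$ or on $\mathbb S$, the Schrödinger equation
$$\dot x(t)=\Omega(t)x(t),\qquad \Omega(t)\in\mathcal U,\tag{1.1}$$
with $\Omega$ integrable. The single-input system studied by Chambrion [6] is the case $\mathcal U=A+\mathbb RB$. Several inputs and amplitude constraints are also allowed.

Let $\mathcal A_T\subset G$ be the set of propagators attainable in time at most $T$. Then $\mathcal A_T\mathcal A_{T'}\subset\mathcal A_{T+T'}$.

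**Problem 1 (Exact state-to-state transfer).** Estimate
$$\tau_{\rm SS}=\inf\{T:\ \mathcal A_T\psi=\mathbb S\text{ for all }\psi\in\mathbb S\}.$$

**Problem 2 (Exact unitary synthesis).** Estimate
$$\tau_{\rm US}=\inf\{T:\ \mathcal A_T=G\}.$$

**Problem 3 (Transfer with fidelity $F\le1$).** Estimate
$$\tau_F(\psi_0)=\inf\{T:\ \forall\phi\in\mathbb S\ \ \exists g\in\mathcal A_T,\ |\langle\phi,g\psi_0\rangle|^2\ge F\},\qquad \tau_F=\sup_{\psi_0\in\mathbb S}\tau_F(\psi_0).$$

Clearly $\tau_F(\psi_0)\le\tau_F\le\tau_{\rm SS}\le\tau_{\rm US}$. Our purpose is to reverse these inequalities, uniformly over all systems.

### 1.2 Main results

#### 1.2.1 From exact transfers to gates

An antisymmetric unitary matrix $J$ defines the symplectic algebra $\mathfrak{sp}(J)=\{X\in\mathfrak g:XJ+JX^T=0\}$. Its group is transitive on $\mathbb S$ but smaller than $G$.

**Definition (Distance to the symplectic systems).** Set
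$$\delta=\inf_J\ \sup_{\Omega\in\mathcal U}\ \tfrac12\|\Omega J+J\Omega^T\|\in[0,\infty].$$
The quantity under the supremum is the operator-norm distance from $\Omega$ to $\mathfrak{sp}(J)$. For odd $d$ there is no such $J$, and $\delta=\infty$.

**Theorem 1 (States versus gates).** *For every $d\ge3$ and every system (1.1),*
$$\max\Big(\tau_{\rm SS},\frac1{2\delta}\Big)\ \le\ \tau_{\rm US}\ \le\ Cd^{12}\max\Big(\tau_{\rm SS},\frac1{2\delta}\Big).$$

Let $\tau_{\rm pair}$ be the infimum of the times $T$ such that any orthonormal pair of vectors is sent to any other by some element of $\mathcal A_T$.

**Corollary 2.**

1. *One has $\tau_{\rm US}\le Cd^{12}\tau_{\rm SS}$ if $d$ is odd. The same holds if $\mathcal U$ contains a line $A+\mathbb RB$ and the spectrum of $B$, with multiplicities, is not symmetric about $0$.*
2. *For every system, $\tau_{\rm US}\le Cd^{12}\tau_{\rm pair}$.*

Thus, for one unbounded input, weak couplings and resonances can separate the two times by more than $Cd^{12}$ only if $d$ is even and the spectrum of $B$ has the chiral symmetry encountered in [6].

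#### 1.2.2 From imperfect transfers to exact ones

Put $F_*=\cos^2(\pi/8)=0.8535\ldots$

**Theorem 3 (Fidelity thresholds).** *There is an absolute constant $\kappa$ such that, for every $d\ge3$, every system (1.1) and every $\psi_0\in\mathbb S$,*
$$\tau_{\rm SS}\le\frac{d^\kappa}{F-\frac12}\,\tau_F\quad(\tfrac12<F\le1),\qquad \tau_{\rm SS}\le\frac{d^\kappa}{F-F_*}\,\tau_F(\psi_0)\quad(F_*<F\le1).$$
*Both thresholds are optimal. For every $d\ge3$ there are a single-input system and a state $\psi_0$ for which $\tau_{1/2}$ and $\tau_{F_*}(\psi_0)$ are finite, while $\tau_{\rm SS}=\infty$.*

For example, suppose that $d$ is odd and that every state can be prepared from one fixed state, with fidelity $0.86$, in time $T$. Then every gate in $SU(d)$ can be synthesized exactly in time $\mathrm{poly}(d)\,T$.

**Corollary 4 (Optimal universal gap).** *Let $\mathcal U=A+\mathrm{span}_{\mathbb R}(B_1,\dots,B_m)$ with $\|A\|=1$. Then either $\tau_{\rm SS}=0$ or $\tau_{\rm SS}\ge\pi/4$. The value $\pi/4$ is attained by a system with $d=6$.*

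The exponents are not optimized. The factor in Theorem 1 must grow at least linearly in $d$ (Section 5.3).

### 1.3 State of the art and comparison with the present results

#### 1.3.1 Controllability

The classification of groups transitive on spheres [15] implies that a state-controllable system generates either $\mathfrak{su}(d)$ or some $\mathfrak{sp}(J)$ [2, 16]. This decides when the two times are finite. It does not compare them, even for fixed $d$, because both are unbounded over the controllable systems. Theorem 1 is a quantitative form of this classification. To our knowledge, no such uniform comparison has been published.

#### 1.3.2 Lower bounds for the control time

Symmetries on two copies of the system characterize controllability [19]. They are used in [5, 18, 14] to obtain speed limits. The lower bound $1/(2\delta)$ is an instance of the distance-to-uncontrollability principle of [5].

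Agrachev conjectured the dichotomy of Corollary 4 with some universal positive constant. Gauthier and Rossi [8] proved it apart from certain spin representations. Gorodski, Lange, Lytchak and Mendes [10] proved a diameter gap for all isometric actions on spheres of dimension at least two, which settles the conjecture. We are not aware of an earlier determination of the optimal constant for quantum systems.

#### 1.3.3 Upper bounds for the control time

Upper bounds are given in [1] under rational independence assumptions, and in [6] when the non-resonant coupling graph is connected. State transfer for generic control Hamiltonians is studied in [7]. The bounds of [6] involve lower powers of $d$ than ours, but they estimate each time separately from the matrix entries. Our results relate the true optimal times to each other and need no assumption on resonances.

Several ideas below are borrowed.

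- Lemma 5 adapts the Steiner point argument for nested convex bodies of [4].
- The exact counterpart of Proposition 11 follows from Kostant's description of highest weight orbits by quadrics [13].
- The case $\eta=0$ of Lemma 12 is a classical consequence of the Bernstein–Szegő inequality.
- Lemma 15 is essentially the splitting theorem of Glover, Homer and Stong [9]. We include a short proof.

### 1.4 Content of the paper

Section 2 introduces two-copy observables and an averaging lemma. Section 3 builds exact controls when no such observable is almost conserved. Section 4 is the core of the argument: it shows that fast state transfer rules out almost conserved observables, except near symplectic systems. Section 5 treats the universal gap and the optimality statements. The appendix contains the topological lemma.

## 2. Auxiliary two-copy observables

### 2.1 Rates

Suppose $G$ acts by linear isometries on a finite-dimensional normed space. The *rate* of a vector $v$ is $r(v)=\sup_{\Omega\in\mathcal U}|\Omega\cdot v|\in[0,\infty]$, where $\Omega\cdot v$ is the derived action. Differentiating $x(t)^{-1}\cdot v$ along (1.1) gives the Ehrenfest estimate
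$$|g\cdot v-v|=|g^{-1}\cdot v-v|\le T\,r(v)\qquad(g\in\mathcal A_T).\tag{2.1}$$

The group $G$ acts on operators on $\mathbb C^d\otimes\mathbb C^d$ by conjugation with $g\otimes g$. Let $\Pi_+$ and $\Pi_-$ be the projections onto the symmetric and antisymmetric tensors. Let $\mathcal V_\pm$ be the space of traceless Hermitian operators $S$ with $S=\Pi_\pm S\Pi_\pm$, equipped with the Frobenius norm. Put
$$\mathcal V=\mathcal V_+\oplus\mathcal V_-,\qquad\gamma_\pm=\inf\{r(S):S\in\mathcal V_\pm,\ |S|=1\}.$$
The Kronecker product identifies $\mathfrak g\otimes\mathfrak g$ isometrically with a space of Hermitian operators.

We also use the standard formula, for $\psi$ uniform on $\mathbb S$,
$$\mathbb E(\psi\psi^*)^{\otimes k}=\frac1{d(d+1)\cdots(d+k-1)}\sum_{\varpi\in\mathfrak S_k}\varpi,\tag{2.2}$$
where permutations act on the tensor factors.

### 2.2 Averaging over attainable sets

**Lemma 5 (Averaging).** *For $v\in\mathcal V$ and $T>0$, the closed convex hull of $\mathcal A_T\cdot v$ contains a point $s$ with $r(s)\le Cd^2|v|/T$.*

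*Proof.* Let $y$ be a standard Gaussian vector in $\mathcal V$, and put $m_v(y)=\max_{g\in G}|\langle y,g\cdot v\rangle|$. We have $|g\cdot v-g'\cdot v|\le4\|g-g'\||v|$. For $\epsilon\le1$, the group $G$ has an $\epsilon$-net of size at most $(3/\epsilon)^{2d^2}$ in operator norm. Dudley's inequality [17, Section 8.1] therefore gives
$$\mathbb E\,m_v(y)^2\le Cd^2|v|^2.$$

Let $h_t$ be the support function of $K_t=\overline{\rm conv}(\mathcal A_t\cdot v)$. Define
$$f=\frac1T\int_0^Th_t\,dt,\qquad s=\mathbb E[f(y)y]=\mathbb E\nabla f(y).$$
The last equality is Gaussian integration by parts. Since $f$ is sublinear and $f\le h_T$, its gradient lies in $K_T$ almost everywhere. Hence $s\in K_T$.

Fix $\Omega\in\mathcal U$ and $u>0$. We have $e^{u\Omega}\cdot K_t\subset K_{t+u}$ and $|h_t|\le m_v$. Consequently
$$\Delta(y):=f(e^{-u\Omega}\cdot y)-f(y)\le\frac1T\Big(\int_T^{T+u}-\int_0^u\Big)h_t(y)\,dt\le\frac{2u}Tm_v(y).$$
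Let $a\in\mathcal V$ be a unit vector. The Gaussian law and $m_a$ are $G$-invariant, so $\mathbb E[\Delta m_a]=0$. Also $0\le\langle y,a\rangle+m_a\le2m_a$. Thus
$$\langle a,e^{u\Omega}\cdot s-s\rangle=\mathbb E\big[\Delta\,(\langle y,a\rangle+m_a)\big]\le\frac{4u}T\mathbb E[m_vm_a]\le\frac{Cud^2|v|}T.$$
Divide by $u$ and let $u\to0$. ∎

**Corollary 6.** *Let $\mathcal W$ be $\mathcal V_+$ or $\mathcal V$, and suppose $r(S)\ge\gamma|S|/2$ on $\mathcal W$, where $0<\gamma<\infty$. For $v\in\mathcal W$ and $0<\epsilon\le\frac12$, there is a finitely valued random element $g$ of $\mathcal A_T$, with $T=Cd^2\log(1/\epsilon)/\gamma$, such that $|\mathbb E\,g\cdot v|\le\epsilon|v|$.*

*Proof.* In time $Cd^2/\gamma$, Lemma 5 gives $|s|\le|v|/3$. Some finite convex combination therefore has norm at most $|v|/2$. Repeat with that combination in place of $v$, and concatenate the controls. ∎

## 3. Upper bounds via conjugated pulses

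### 3.1 A covering lemma

Let $Z\in\mathfrak g$ with $|Z|=1$. Given $g_1,\dots,g_N\in G$, we write
$$h_0=I,\qquad h_j=g_1\cdots g_j,\qquad Z_j=h_jZh_j^*.$$

**Lemma 7 (Sampling).** *Let $g$ be a finitely valued random element of $G$, and let $Q=\mathbb E(gZg^*)^{\otimes2}$. For each $N$ there are values $g_1,\dots,g_N$ of $g$ such that*
$$\Big|\frac1N\sum_{j=1}^N\big(Z_j\otimes Z_j-h_{j-1}\cdot Q\big)\Big|\le N^{-1/2}.$$

*Proof.* For independent copies $g_j$ of $g$, the summands are martingale differences with second moments at most $1$. ∎

Let $M$ be $\mathbb S$ or $G$, with its induced Riemannian metric. For $x\in M$ and a unit vector $\xi\in T_xM$, put
$$\ell_{x,\xi}(X)=\mathrm{Re}\langle\xi,Xx\rangle.$$
This linear form on $\mathfrak g$ has norm at most $1$, with equality when $M=G$.

**Lemma 8 (Covering).** *Suppose $e^{uZ}\in\mathcal A_T$ for $0\le u\le2$. Suppose also that a finitely valued random element $g$ of $\mathcal A_T$ satisfies*
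$$\mathbb E\,\ell_{x,\xi}(gZg^*)^2\ge\lambda>0\qquad\text{for all }x,\xi.$$
*Then any point of $M$ can be steered exactly to any other in time at most $C\sqrt d\,\lambda^{-3}T$.*

*Proof.* Note that $\lambda\le1$. Replace $g$ by $ge^Z$, which leaves $gZg^*$ unchanged. Now $ge^{tZ}\in\mathcal A_{2T}$ for $|t|\le1$.

Apply Lemma 7 with $N=\lceil4/\lambda^2\rceil$. The family of forms $\ell_{x,\xi}$ is invariant under conjugation, so
$$\frac1N\sum_j\ell_{x,\xi}(Z_j)^2\ge\frac\lambda2\qquad\text{for all }x,\xi.\tag{3.1}$$
For $t\in[-1,1]^N$ put $\Phi(t)=e^{t_1Z_1}\cdots e^{t_NZ_N}$. Then
$$\Phi(t)h_N=g_1e^{t_1Z}\cdots g_Ne^{t_NZ}\in\mathcal A_{2NT}.$$

Fix $x\in M$. By (3.1), the map $t\mapsto\sum t_jZ_jx$ has a linear right inverse $\zeta\mapsto t(\zeta)$ on $T_xM$, with $\|t(\zeta)\|_{\ell^1}\le\sqrt{2/\lambda}\,|\zeta|$. Taylor's formula gives
$$|\Phi(t(\zeta))x-x-\zeta|\le\tfrac12\|t(\zeta)\|_{\ell^1}^2\le|\zeta|^2/\lambda.$$

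Let $\mathrm{pr}$ be the orthogonal projection of the ambient space onto $T_xM$. It is injective on the geodesic ball of radius $1/10$ about $x$. This is clear for $\mathbb S$. For $G$ it follows from
$$|e^X-e^Y-(X-Y)|\le(e^{1/10}-1)|X-Y|\qquad(|X|,|Y|\le1/10).$$

Let $x'\in M$ be within geodesic distance $\rho=\lambda/100$ of $x$. The continuous map
$$\zeta\mapsto\mathrm{pr}(x'-x)-\mathrm{pr}\big(\Phi(t(\zeta))x-x-\zeta\big)$$
preserves the ball $|\zeta|\le2\rho$. By Brouwer's theorem it has a fixed point. At that point $\|t(\zeta)\|_{\ell^1}<1/10$, and $\Phi(t(\zeta))x$ has the same projection as $x'$. Hence it equals $x'$.

Thus, for every $x$, the set $\mathcal A_{2NT}x$ contains the ball of radius $\rho$ about $h_Nx$. Since $h_N$ is an isometry, induction shows that $\mathcal A_{2nNT}x$ contains the ball of radius $n\rho$ about $h_N^nx$. The diameter of $M$ is at most $2\pi\sqrt d$, which gives the result. ∎

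Whenever $0<\gamma<\gamma_+$, we choose $Z$ as follows. Since $|\Omega\cdot S|\le4|\Omega||S|$, some $\Omega_0\in\mathcal U$ has $|\Omega_0|\ge\gamma/4$. Put $Z=\Omega_0/|\Omega_0|$. Then
$$e^{uZ}\in\mathcal A_{8/\gamma}\qquad(0\le u\le2).\tag{3.2}$$

### 3.2 Bounds for unitary synthesis

**Proposition 9.** *One has $\tau_{\rm US}\le Cd^9/\min(\gamma_+,\gamma_-)$.*

*Proof.* Let $0<\gamma<\min(\gamma_+,\gamma_-)$. Then $r(S)\ge\gamma|S|/\sqrt2$ on $\mathcal V$.

Write $Z\otimes Z=\bar Q+v$, where $\bar Q$ is the Haar average, $v\in\mathcal V$ and $|v|\le1$. The adjoint representation is irreducible, so $(\ell\otimes\ell)(\bar Q)=1/(d^2-1)$ for every unit linear form $\ell$ on $\mathfrak g$.

Apply Corollary 6 to $v$ with $\epsilon=1/(2d^2)$. Together with (3.2), this gives the hypotheses of Lemma 8 on $M=G$, with $\lambda=1/(2d^2)$ and $T=Cd^2(\log d)/\gamma$. Hence $\tau_{\rm US}\le Cd^{17/2}(\log d)/\gamma$. ∎

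### 3.3 Bounds for state-to-state transfer

On the sphere we want to use $\gamma_+$ alone. The conjugates of $Z$ may then miss a tangent direction. The next lemma shows that a single bracket recovers it. Let $\mathrm{pr}_+$ be the orthogonal projection onto $\mathcal V_+$.

**Lemma 10 (One bracket suffices).** *There is an absolute constant $k\ge1$ such that the following holds with $\beta=d^{-k}$. Let $Z_1,\dots,Z_N$ be unit vectors of $\mathfrak g$ with*
$$\Big|\mathrm{pr}_+\Big(\frac1N\sum_nZ_n\otimes Z_n\Big)\Big|\le\beta^2.$$
*Then, for every form $\ell=\ell_{\psi,\xi}$ on $\mathbb S$, one of the numbers $|\ell(Z_n)|$, $|\ell([Z_n,Z_{n'}])|$ exceeds $\beta$.*

*Proof.* Suppose all these numbers are at most $\beta$. We write $\approx$ for equality up to an error $Cd^C\beta$, measured in $L^2$ for random quantities, with constants independent of $k$.

Let $H=-i\sqrt{d(d+1)}\,Z_n$ with $n$ uniform, and let $H'$ be an independent copy. The matrix $H$ is Hermitian and traceless, and $\mathrm{tr}\big((H\otimes H)\Pi_+\big)=\mathrm{tr}\,\Pi_+$. In any orthonormal basis, the hypothesis therefore gives
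$$\mathbb E[H_{ip}H_{jq}+H_{iq}H_{jp}]=\delta_{ip}\delta_{jq}+\delta_{iq}\delta_{jp}+O(d^2\beta^2).\tag{3.3}$$

**Step 1: the first two coordinates.** Choose a basis with $\psi=e_1$ and $\xi=i(ae_1+be_2)$, where $a$ is real, $b\ge0$ and $a^2+b^2=1$. Then $\ell(iH)=aH_{11}+b\,\mathrm{Re}H_{21}$. By (3.3),
$$\mathbb E\,\ell(iH)^2=a^2+\tfrac12b^2\,\mathbb E|H_{21}|^2+O(d^2\beta^2).$$
The left side is $O(d^2\beta^2)$. Hence $a\approx0$, $b\approx1$ and $\mathbb E|H_{21}|^2=O(d^2\beta^2)$.

It then follows from (3.3) that $\mathbb EH_{11}^2$, $\mathbb EH_{22}^2$ and $\mathbb EH_{11}H_{22}$ all equal $1+O(d^2\beta^2)$. Thus $H_{11}\approx H_{22}$.

**Step 2: the remaining coordinates.** Put
$$u=(H_{i1})_{i\ge3},\qquad v=(H_{i2})_{i\ge3},\qquad L=I-\mathbb E\big[H_{11}(H_{ij})_{i,j\ge3}\big],\qquad Y=\mathbb E\,uv^T.$$
Use (3.3) with the index quadruples $(i,1,1,j)$, $(i,2,2,j)$, $(i,2,1,j)$, $(i,j,1,1)$ and $(i,j,1,2)$, for $i,j\ge3$. With Step 1, these give respectively
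$$\mathbb Euu^*\approx L,\quad\mathbb Evv^*\approx L,\quad\mathbb Euv^*\approx0,\quad\mathbb Euu^T\approx0,\quad Y^T\approx-Y.$$
Since $H$ is traceless,
$$\mathrm{tr}L=d-2+\mathbb E[H_{11}(H_{11}+H_{22})]\approx d.$$

**Step 3: the bracket.** We have $[H,H']_{21}\approx z:=v^*u'-v'^*u$. The assumption on brackets gives $\mathrm{Im}\,z\approx0$, and hence $\mathbb E|z|^2\approx\mathbb Ez^2$. By independence and Step 2,
$$\mathbb Ez^2=2\,\mathbb E(v^*u')^2-2\,\mathbb E[v^*(u'v'^*)u]\approx0.$$
On the other hand,
$$\mathbb E|z|^2=2\,\mathrm{tr}(\mathbb Evv^*\,\mathbb Euu^*)-2\,\mathrm{Re}\sum_{i,j}Y_{ij}\overline{Y_{ji}}\approx2|L|^2+2|Y|^2.$$
But $|L|^2\ge(\mathrm{tr}L)^2/d\approx d$. This is a contradiction when $k$ is large enough. ∎

**Proposition 11.** *One has $\tau_{\rm SS}\le d^C/\gamma_+$.*

*Proof.* Let $0<\gamma<\gamma_+$. Apply Corollary 6 to $\mathrm{pr}_+(Z\otimes Z)$ with $\epsilon=\beta^2/2$, and then Lemma 7 with $N=\lceil4\beta^{-4}\rceil$. We obtain $g_1,\dots,g_N\in\mathcal A_{d^C/\gamma}$ whose conjugates $Z_j$ satisfy the hypothesis of Lemma 10.

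Put $s=\beta/4$. Let $g$ be uniform on the list consisting of the $h_n$ and of the products
$$g_1\cdots g_j\,e^{sZ}\,g_{j+1}\cdots g_n\qquad(1\le j<n\le N).$$
The list has at most $N^2$ entries. By (3.2), they all lie in $\mathcal A_{d^C/\gamma}$ after increasing $C$. The displayed product conjugates $Z$ into $e^{sZ_j}Z_ne^{-sZ_j}$, which is within $2s^2$ of $Z_n+s[Z_j,Z_n]$.

If $|\ell([Z_j,Z_n])|>\beta$, the values of $\ell$ on this conjugate and on $Z_n$ differ by at least $\beta^2/8$. So, by Lemma 10, for each $\ell=\ell_{\psi,\xi}$ some entry of the list satisfies $|\ell(gZg^*)|\ge\beta^2/16$. Lemma 8 applies on $\mathbb S$ with $\lambda=\beta^4/(256N^2)\ge d^{-C}$. ∎

## 4. Slow observables and symplectic symmetry

### 4.1 The symmetric sector and the fidelity thresholds

**Lemma 12 (Extrema of a quartic form).** *Let $P$ be a real quartic form on $\mathbb C^d\simeq\mathbb R^{2d}$, invariant under global phases, with $0\le P\le1$ on $\mathbb S$. Let $\psi,\phi\in\mathbb S$ satisfy $P(\psi)=1$ and $P(\phi)=0$. If $g\in G$ and $|P\circ g-P|\le\eta$ on $\mathbb S$, then*
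$$|\langle\phi,g\psi\rangle|^2\le\tfrac12+\eta.$$

*Proof.* We may assume $\eta<\frac12$ and $\langle\phi,g\psi\rangle\neq0$. The vector $\chi=g\psi$ has $P(\chi)\ge1-\eta$, so it is not a multiple of $\phi$. After changing the phase of $\phi$, choose orthonormal coordinates $(x,y)$ on the real plane spanned by $\phi$ and $\chi$ such that
$$\phi=(1,0),\qquad\chi=(\cos\theta,\sin\theta),\qquad\cos\theta=|\langle\phi,\chi\rangle|,\qquad0<\theta<\pi/2.$$

On this plane $P$ is nonnegative and vanishes at $(1,0)$. Hence $P=y^2q$, with $q$ a positive semidefinite quadratic form. Put $\chi'=(-\sin\theta,\cos\theta)$. Since $P(\chi),P(\chi')\le1$, the Cauchy–Schwarz inequality gives $|q(\chi,\chi')|\le1/(\sin\theta\cos\theta)$. The angular derivative of $P$ at $\chi$ is therefore
$$2\sin\theta\cos\theta\,q(\chi)+2\sin^2\theta\,q(\chi,\chi')\ \ge\ 2(1-\eta)\cot\theta-2\tan\theta.$$

On the unit circle, $P-P\circ g^{-1}$ is a trigonometric polynomial of degree at most $4$, bounded by $\eta$. Bernstein's inequality bounds its derivative by $4\eta$. The derivative of $P\circ g^{-1}$ vanishes at its maximum $\chi$. Thus
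$$2(1-\eta)\cot\theta-2\tan\theta\le4\eta.$$
Multiplying by $\frac12\sin\theta\cos\theta\le\frac14$ gives $2\cos^2\theta-1\le2\eta$. ∎

**Proposition 13.** *For $F>\frac12$ and $F>F_*$ respectively,*
$$\gamma_+\ge\frac{c\,(F-\frac12)}{d^2\,\tau_F},\qquad\gamma_+\ge\frac{c\,(F-F_*)}{d^2\,\tau_F(\psi_0)}.$$

*Proof.* Let $S\in\mathcal V_+$ with $|S|=1$, and put $p(\psi)=\langle\psi\otimes\psi,S\,\psi\otimes\psi\rangle$. By (2.2),
$$\mathbb Ep=0,\qquad\mathbb Ep^2=\frac{4|S|^2+16|\mathrm{tr}_1S|^2}{d(d+1)(d+2)(d+3)},$$
where $\mathrm{tr}_1$ is the partial trace. So the oscillation of $p$ on $\mathbb S$ is at least $cd^{-2}$.

Subtract a multiple of $|\psi|^4$ and rescale, to obtain a form $P$ with range $[0,1]$ on $\mathbb S$. Choose $\psi,\phi$ as in Lemma 12. By (2.1), every $g\in\mathcal A_T$ satisfies
$$|P\circ g-P|\le\eta:=Cd^2\,T\,r(S)\quad\text{on }\mathbb S.$$
If $T>\tau_F$, Lemma 12 gives $\eta\ge F-\frac12$. This proves the first bound.

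If $T>\tau_F(\psi_0)$, choose $g_1,g_2\in\mathcal A_T$ bringing $\psi_0$ within Fubini–Study distance $\alpha=\arccos\sqrt F$ of $\psi$ and $\phi$ respectively. Then $g=g_2g_1^{-1}$ brings $\psi$ within distance $2\alpha$ of $\phi$, and $|P\circ g-P|\le2\eta$. Lemma 12 gives
$$(2F-1)^2=\cos^22\alpha\le\tfrac12+2\eta.$$
Since $(2F_*-1)^2=\frac12$, this implies $\eta\ge F-F_*$. ∎

### 4.2 The antisymmetric sector

An observable in $\mathcal V_-$ has zero expectation in every state $\psi\otimes\psi$, so the previous argument says nothing about it. We use topology instead.

**Proposition 14 (Symplectic rigidity).** *There is an absolute constant $c_0>0$ with the following property. Let $T>\tau_{\rm SS}$, and let $S\in\mathcal V_-$ satisfy $|S|=1$ and $\epsilon:=T\,r(S)\le c_0d^{-3}$. Then $d$ is even and $\delta\le C\sqrt d\,r(S)$.*

*Proof.* For a Hermitian operator $R$ on $\mathbb C^d\otimes\mathbb C^d$, define the Hermitian matrix $R[\psi]$ by
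$$\langle x,R[\psi]y\rangle=\langle\psi\otimes x,R\,\psi\otimes y\rangle.$$
Then $g^*R[g\psi]g=(g^{-1}\cdot R)[\psi]$ and $2\Pi_-[\psi]=I-\psi\psi^*$.

**Step 1: $S[\psi]$ has exactly one outlying eigenvalue on $\psi^\perp$.** Antisymmetry gives $S[\psi]\psi=0$. Let $\lambda_1(\psi)\ge\dots\ge\lambda_{d-1}(\psi)$ be the eigenvalues of $S[\psi]$ on $\psi^\perp$. The set $\mathcal A_T$ connects any two states. By (2.1) and Weyl's inequality, each $\lambda_j$ therefore oscillates by at most $\epsilon$ on $\mathbb S$.

By (2.2),
$$\mathbb E\,\mathrm{tr}S[\psi]=0,\qquad\mathbb E|S[\psi]|^2=\frac{|S|^2+|\mathrm{tr}_1S|^2}{d(d+1)}.$$
Hence there is a state whose eigenvalue list $\lambda=(\lambda_j)$ satisfies
$$|\lambda|\ge\frac1{d+1},\qquad\Big|\sum_j\lambda_j\Big|\le(d-1)\epsilon.\tag{4.1}$$
Some gap $\lambda_j-\lambda_{j+1}$ exceeds $2\epsilon$. Otherwise all $|\lambda_j|\le2d\epsilon$, which contradicts (4.1) for small $c_0$.

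Every gap exceeding $2\epsilon$ remains open at all states. These gaps split the bundle with fibre $\psi^\perp$ over $\mathbb{CP}^{d-1}$ into continuous spectral subbundles. By Lemma 15, $d$ is even, there is exactly one such gap, and it isolates one eigenvalue. Changing the sign of $S$ if necessary, we assume this eigenvalue is $\lambda_1$.

Put $\mu=\lambda_2$ and $\alpha=\lambda_1-\lambda_2$. Then $\lambda_j=\mu+O(d\epsilon)$ for $j\ge2$. The second inequality in (4.1) gives $\mu=-\alpha/(d-1)+O(d\epsilon)$. Hence $|\lambda|\le\alpha+O(d^{3/2}\epsilon)$, and so $\alpha\ge1/(2d)$. Define
$$R=\alpha^{-1}(S-2\mu\Pi_-),\qquad\text{so that}\qquad r(R)\le2d\,r(S).$$
For every $\psi$, the spectrum of $R[\psi]$ is within $\sigma:=Cd^3\epsilon$ of $(1,0,\dots,0)$ in $\ell^1$ norm. By the choice of $c_0$, we can make $\sigma$ smaller than any given absolute constant.

**Step 2: $R$ has a dominant eigenvalue.** This step plays the role of Wigner's theorem on maps that preserve pure states. We know that $\mathrm{tr}R[\psi]^j=1+O(\sigma)$ for $j=1,2,3$.

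The two partial traces of $R$ coincide; call them $\varrho$. The case $j=1$ gives $\|\varrho-I\|\le\sigma$. Averaging the cases $j=2,3$ with (2.2) gives
$$\mathrm{tr}\varrho^2+\mathrm{tr}R^2=d(d+1)(1+O(\sigma)),$$
$$\mathrm{tr}\varrho^3+3\,\mathrm{tr}\big(R^2(I\otimes\varrho)\big)+\mathrm{tr}R^3+\mathrm{tr}\tilde R^3=d(d+1)(d+2)(1+O(\sigma)).$$
Here $\tilde R_{ia,jb}=R_{ja,ib}$ is the partial transpose. In the second formula, the terms come from the identity, the three transpositions and the two 3-cycles. Therefore
$$\mathrm{tr}\tilde R^2=\mathrm{tr}R^2=d^2(1+O(\sigma)),\qquad\mathrm{tr}R^3+\mathrm{tr}\tilde R^3=d^3+d+O(\sigma d^3).\tag{4.2}$$

We claim that $\|\tilde R\|\le1+\sigma$. View a tensor $X$ as a matrix, and write $X^T=H_1+iH_2$ with $H_1,H_2$ Hermitian. Antisymmetry gives $\tilde R_{ia,jb}=-R_{ja,bi}$, and $R$ commutes with the swap. Hence
$$\langle X,\tilde RX\rangle=-\mathrm{tr}\big(R(X^T\otimes\bar X)\big)=-\sum_{n=1}^2\mathrm{tr}\big(R(H_n\otimes H_n)\big).$$
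If $H=\sum x_i\psi_i\psi_i^*$ is a spectral decomposition, then
$$\mathrm{tr}\big(R(H\otimes H)\big)=\sum_{i,j}x_ix_j\langle\psi_j,R[\psi_i]\psi_j\rangle.$$
The matrix of this quadratic form is symmetric. Its $i$-th absolute row sum is at most the trace norm of $R[\psi_i]$, hence at most $1+\sigma$. Since $|X|^2=|H_1|^2+|H_2|^2$, the claim follows.

As $d\ge4$, the claim and (4.2) give
$$\mathrm{tr}R^3\ge d^3-d^2+d-O(\sigma d^3)\ge\big(\tfrac{13}{16}-O(\sigma)\big)d^3.$$
The largest eigenvalue $\nu$ of $R$ thus satisfies $\nu\ge\mathrm{tr}R^3/\mathrm{tr}R^2\ge0.8\,d$. By (4.2), all other eigenvalues have modulus at most $0.7\,d$.

**Step 3: the symplectic form.** Let $K$ be a unit eigenvector for $\nu$, viewed as an antisymmetric matrix. For $\Omega\in\mathcal U$,
$$(\Omega\cdot R)K=(\nu-R)(\Omega K+K\Omega^T).$$
The left side has norm at most $2d\,r(S)$, and the spectral gap is at least $d/10$. Hence
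$$\Omega K+K\Omega^T=i\theta K+E,\qquad\theta\in\mathbb R,\qquad|E|\le C\,r(S),$$
where $\theta$ and $E$ depend on $\Omega$. It follows that
$$[\Omega,KK^*]=EK^*+KE^*.\tag{4.3}$$
By (2.1) and transitivity, $\langle\psi,KK^*\psi\rangle$ oscillates by at most $C\epsilon$ on $\mathbb S$. Its mean is $1/d$, so $\frac1{2d}I\le KK^*\le\frac2dI$.

Write $K=DJ$, with $D=(KK^*)^{1/2}$ and $J$ unitary. The unitary polar factor of $K^T=-K$ is both $J^T$ and $-J$, so $J$ is antisymmetric. Working in an eigenbasis of $D$ and using (4.3),
$$|[\Omega,D]|\le\tfrac12\|D^{-1}\|\,|[\Omega,D^2]|\le\|D^{-1}\|\,\|K\|\,|E|\le C\,r(S).$$
The identity $E=[\Omega,D]J+D(\Omega J+J\Omega^T-i\theta J)$ now gives
$$|\Omega J+J\Omega^T-i\theta J|\le C\sqrt d\,r(S).$$
Finally, $\Omega J+J\Omega^T$ is orthogonal to $J$ because $\mathrm{tr}\,\Omega=0$. The term $i\theta J$ can therefore be dropped. Since $J$ does not depend on $\Omega$, this bounds $\delta$. ∎

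### 4.3 Proofs of the time comparisons

*Proof of Theorem 1.* Proposition 13 with $F=1$ gives $1/\gamma_+\le Cd^2\tau_{\rm SS}$. Proposition 14 gives
$$1/\gamma_-\le C\max\big(d^3\tau_{\rm SS},\sqrt d/\delta\big).$$
The upper bound follows from Proposition 9.

For the lower bound, we prove
$$\max\big(\tau_{\rm SS},1/(2\delta)\big)\le\tau_{\rm pair}\le\tau_{\rm US}.\tag{4.4}$$
Only the term involving $\delta$ needs an argument, and we may assume $d$ is even. Given $J$, put $\omega(x,y)=x^T\bar Jy$. Apply (2.1), in operator norm, to the action $g\cdot J=gJg^T$. For unit vectors $x,y$ and $g\in\mathcal A_T$, this gives
$$|\omega(gx,gy)-\omega(x,y)|\le T\sup_{\Omega\in\mathcal U}\|\Omega J+J\Omega^T\|.$$
Since $d\ge4$, there are orthonormal pairs with $|\omega|=1$ and orthonormal pairs with $\omega=0$. Hence $1\le2\delta T$ whenever $T>\tau_{\rm pair}$. ∎

*Proof of Corollary 2.* Suppose $\mathcal U\supset A+\mathbb RB$ and $\delta<\infty$. Then $BJ+JB^T=0$ for some $J$. So $B$ is similar to $-B^T$, and its spectrum is symmetric. Thus $\delta=\infty$ in both cases of part 1. Part 2 follows from Theorem 1 and (4.4). ∎

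*Proof of the inequalities in Theorem 3.* Combine Propositions 11 and 13. ∎

## 5. Application: the universal gap, and optimality

### 5.1 The thresholds and the symplectic term are necessary

Every compact semisimple Lie algebra has two generators $A,B$ [12]. For $\mathcal U=A+\mathbb RB$, the corresponding compact group then equals $\mathcal A_T$ for some finite $T$ [11].

Take generators of $\mathfrak{so}(d)$. The quantity $|\psi^T\psi|$ is conserved, so $\tau_{\rm SS}=\infty$. After multiplication by a phase, the real and imaginary parts of a state are orthogonal, and the real part is at least as long as the imaginary part. Up to a phase, each state is therefore $SO(d)$-equivalent to
$$\psi_\alpha=\cos\alpha\,e_1+i\sin\alpha\,e_2,\qquad0\le\alpha\le\pi/4.$$
Since $|\langle\psi_\alpha,\psi_{\alpha'}\rangle|^2=\cos^2(\alpha-\alpha')$, both $\tau_{1/2}$ and $\tau_{F_*}(\psi_{\pi/8})$ are finite. This completes the proof of Theorem 3.

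Generators of $\mathfrak{sp}(J)$ give $\tau_{\rm SS}<\infty=\tau_{\rm US}$. So the term involving $\delta$ cannot be removed from Theorem 1 in any even dimension $d\ge4$.

### 5.2 Proof of Corollary 4

Suppose no nonzero $S\in\mathcal V_+$ is annihilated by all the $B_j$. Since the controls are unbounded, $\gamma_+=\infty$. Proposition 11 gives $\tau_{\rm SS}=0$.

Otherwise, such an $S$ yields a form $P$ as in the proof of Proposition 13, invariant under the flows of the $B_j$. Write a trajectory as $x=ky$, where $\dot k=\sum u_jB_jk$ and $k(0)=I$. Then $P(x)=P(y)$ and $|\dot y|\le1$. By Lemma 12 with $g=I$ and $\eta=0$, the sets $\{P=1\}$ and $\{P=0\}$ are at distance at least $\pi/4$. Hence $\tau_{\rm SS}\ge\pi/4$.

For equality, take $\mathbb C^6=\mathbb C^2\otimes\mathbb C^3$. Let the $B_j$ span $\mathfrak{su}(2)\otimes I+I\otimes\mathfrak{su}(3)$. Let $A$ generate the unit-speed rotation of the plane spanned by $e_1\otimes e_1$ and $e_2\otimes e_2$. By the Schmidt decomposition, every orbit of the controls contains
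$$\cos\alpha\,e_1\otimes e_1\pm\sin\alpha\,e_2\otimes e_2,$$
with both signs, for a unique $\alpha\in[0,\pi/4]$. The drift can move $\alpha$ at unit speed in either direction, and no faster. The worst-case approximate transfer time is thus $\pi/4$.

The system is controllable by Theorem 3. The states that reach a given target within any given positive time therefore contain an open set. So the exact worst-case time equals the approximate one, by the standard argument recalled in [6, Section 2.2]. ∎

### 5.3 A power of the dimension is necessary

Let $n=\lfloor d/2\rfloor$, and let $\Pi$ project onto the first $n$ coordinates. Let $\mathcal U$ consist of all elements of $\mathfrak g$ that commute with $\Pi$, together with $\pm(e_1e_d^*-e_de_1^*)$.

Rotations inside the two blocks take arbitrarily little time, so $\tau_{\rm SS}\le\pi/2$. Also $\delta=\infty$, by the proof of Corollary 2. Along a trajectory in $G$, the quantity $\mathrm{tr}(\Pi g\Pi g^*)$ changes at rate at most $2$, and it must go from $n$ to $0$ for some targets. Hence $\tau_{\rm US}\ge n/2$.

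The best exponent of $d$ in Theorem 1 therefore lies between $1$ and $12$. We leave its value open.

## Appendix A. Splittings of the bundle $\psi^\perp$

**Lemma 15** (cf. [9]). *Suppose the bundle with fibre $\psi^\perp$ over $\mathbb{CP}^{d-1}$ is a direct sum of $n\ge2$ nonzero continuous complex subbundles $E_1,\dots,E_n$. Then $d$ is even, $n=2$, and one summand has rank one.*

*Proof.* The cohomology ring is $\mathbb Z[x]/(x^d)$, where the tautological line bundle has total Chern class $1-x$. Hence
$$\prod_jc(E_j)=1+x+\dots+x^{d-1}=\prod_{\zeta^d=1,\ \zeta\ne1}(1-\zeta x).$$
The ranks add up to $d-1$, so this identity holds in $\mathbb Z[x]$. Thus $c(E_j)=\prod_{\zeta\in\Lambda_j}(1-\zeta x)$, where the sets $\Lambda_j$ partition the nontrivial $d$-th roots of unity. Each $\Lambda_j$ is closed under complex conjugation and has $\operatorname{rank}E_j$ elements.

The K-theory ring of $\mathbb{CP}^{d-1}$ is generated by the tautological line bundle [3]. Every Chern character is therefore an integer polynomial in $y=e^{-x}-1$, modulo $y^d$. Since
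$$\mathrm{ch}(E_j)=\sum_{\zeta\in\Lambda_j}(1+y)^\zeta,$$
the sums $\sum_{\zeta\in\Lambda_j}\binom\zeta k$ are integers for $0\le k\le d-1$. It follows that $\sum_{\zeta\in\Lambda_j}f(\zeta)\in\mathbb Z$ for every integer-valued polynomial $f$ of degree at most $d-1$.

Suppose $\Lambda_j$ has exactly $2m$ nonreal elements, with $0<2m\le(d-1)/2$. Consider
$$f(z)=\binom{z+m}{2m+1}=z\prod_{k=1}^m\frac{z^2-k^2}{2k(2k+1)}.$$
This polynomial vanishes at $-1$, and $|f|\le3^{-m}$ on the unit circle. For $0\le k<2m$, the polynomial $z^kf(z)$ is integer-valued and has degree at most $4m\le d-1$. So $\sum_{\zeta\in\Lambda_j}\zeta^kf(\zeta)$ is an integer of modulus at most $2m\,3^{-m}<1$, and it vanishes.

By Vandermonde's determinant, $f$ then vanishes at the nonreal elements of $\Lambda_j$. This is impossible, because all its roots are real.

Each $\Lambda_j$ therefore either has more than $(d-1)/2$ elements or equals $\{-1\}$. There is at most one set of each kind, and the lemma follows. ∎
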